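\documentclass[10pt,final,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\Xinit}{\mathbf{X}_{\mathrm{init}}}
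\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{FAST-PCA Revisited: A Short Proof of Exact Linear Convergence under a Corrected Initial Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) must often be carried out on samples that are spread over a network with no central server. The FAST-PCA algorithm of Gang and Bajwa does so with one round of communication per iteration. Their main theorem asserts that, under an explicit bound on the step size, every node converges linearly to the top $K$ eigenvectors of the global covariance matrix, provided that no initial column is orthogonal to its target. This paper shows that the proviso is insufficient, already for $K=1$ and $K=2$, and gives a short proof of the corrected theorem, in which each excluded hyperplane is replaced by a closed set of measure zero. The result holds for every $K$ and on the whole original range of step sizes, and it comes with an explicit rate. The proof rests on one observation: after rescaling, the difference of any two runs of the algorithm is a slightly perturbed power iteration.
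\end{abstract}

\section{Introduction}\label{sec:intro}
Many datasets are collected by devices that can talk to their neighbors but cannot pool their samples. Principal Component Analysis (PCA) of such data asks every device to find the leading eigenvectors of a covariance matrix that none of them holds. The individual eigenvectors are needed, and not only their span, if the learned features are to be uncorrelated.

FAST-PCA, due to Gang and Bajwa~\cite{fastpca}, addresses this problem by combining a deflated Krasulina iteration with gradient tracking. Its main guarantee~\cite[Theorem~3]{fastpca} is exact, linear and global convergence with a constant step size. The global part is the delicate one, because unwanted eigenvectors are also fixed points of the iteration. In this paper we give an elementary analysis that accounts for them.

\subsection{Relation to Prior Work}
The local update of FAST-PCA goes back to Krasulina~\cite{krasulina}, and its deflation to Sanger~\cite{sanger}. The kinship of such rules with the power method is classical~\cite{oja}. Gradient tracking was developed for distributed optimization in~\cite{next,quli}, among other works.

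The only global analysis of FAST-PCA that we know of is the original one, which consists of three theorems and seven lemmas. It studies a centralized iteration, couples it to the consensus and tracking errors through a $3\times3$ matrix in the manner of~\cite{quli}, and locates the roots of the characteristic polynomial of that matrix. The coupling assumes that each centralized step shrinks the Euclidean distance to the limit by a fixed factor~\cite[Section~IV-B]{fastpca}. This fails near the next eigenvector, which the step does not move.

Other results cover related algorithms. Andrade, Figueiredo and Xavier~\cite{picard} prove local linear convergence of a distributed Sanger iteration. DeEPCA~\cite{deepca} and the accelerated method of~\cite{aguie} are analyzed as inexact power methods, and they keep the error small by an inner consensus loop. Daneshmand, Scutari and Kungurtsev~\cite{dsk}, following~\cite{lee}, use the stable manifold theorem to show that randomly initialized gradient tracking avoids strict saddles. Their setting requires true gradients, which the directions of FAST-PCA are not.

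We borrow several ideas. The induction over columns is that of~\cite{sanger,fastpca}. The bounds on the consensus and tracking errors are standard~\cite{quli}. The one-step bounds for a perturbed power iteration are of the kind used by Hardt and Price~\cite{hardt}. Applying an invariant cone to the difference of two orbits is the device behind the Hadamard--Perron theorem~\cite[Section~6.2]{katok}. We prove what we need from each of these.

\subsection{Our Contributions}
The contributions of this paper are 1) counterexamples showing that Theorems~2 and~3 of~\cite{fastpca} are false as printed, 2) a short proof that their conclusion holds for all initializations outside a null set, for every $K$ and every step size allowed there, and 3) an explicit condition on the initialization that suffices for small step sizes.

The proof uses a single estimate, which compares one step of the algorithm from two states. Comparing a run with zero keeps the nodes near consensus. Comparing it with another run shows that the failing initializations form a null set. Comparing it with the fixed point gives the rate. No Jacobian, spectral radius computation or stable manifold theorem is needed, and the first eigenvector requires no separate treatment.

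One limitation should be stated at the outset. Our theorem gives convergence with probability one from independent random unit vectors, which is how global convergence is described in the conclusion of~\cite{fastpca}. The pseudocode there, however, takes the initial columns to be orthonormal, and for $K\ge2$ such matrices themselves form a null set. Our convergence criterion applies to them, but we do not prove that a random orthonormal matrix meets it almost surely at every fixed admissible step size. For almost every orthonormal matrix, we prove convergence for all step sizes below a threshold that depends on that matrix.

\subsection{Notation and Organization}
Bold lower-case and upper-case letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. A \emph{stack} $\bx=(\bx_1,\ldots,\bx_M)\in\R^{Md}$ holds one vector per node. Its average is $\xb=\frac1M\sum_i\bx_i$, and $\bone\otimes\bv$ is the stack with all entries equal to $\bv$. The superscript $(t)$ counts iterations, and the superscript $+$ marks the result of one step. Unless stated otherwise, constants in $\cO(\cdot)$ may depend on everything except $t$.

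Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:analysis} proves the main theorem, with two computations left to Appendices~\ref{app:rayleigh} and~\ref{app:step}. Section~\ref{sec:init}, on which that proof does not depend, examines the initial condition. Section~\ref{sec:conc} concludes.

\section{Problem Description}\label{sec:problem}
Each of $M$ nodes holds a positive semidefinite matrix $\bC_i\in\R^{d\times d}$. The global covariance matrix $\bC=\sum_i\bC_i$ has orthonormal eigenvectors $\bq_1,\ldots,\bq_d$ and eigenvalues
\[
\lambda_1>\cdots>\lambda_K>\lambda_{K+1}\ge\cdots\ge\lambda_d\ge0 .
\]
Every node has to find $\bq_1,\ldots,\bq_K$ up to sign. We write $\Delta=\min_{k\le K}(\lambda_k-\lambda_{k+1})$.

The nodes communicate through a doubly stochastic matrix $\bW$ with $\beta=\|\bW-\frac1M\bone\bone^\tT\|<1$. For symmetric weights on a connected undirected graph, $\beta$ is the second largest modulus of an eigenvalue of $\bW$, as in~\cite{fastpca}.

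\section{The FAST-PCA Algorithm}\label{sec:algo}
Node $i$ keeps an estimate $\bx_{i,k}$ of each $\bq_k$, $k\le K$. With $\bu_{i,k}=\bx_{i,k}/\|\bx_{i,k}\|$, its pseudo-gradient is
\begin{equation}\label{eq:h}
\bh_{i,k}=\bP_{i,k}\bC_i\bx_{i,k}-r_{i,k}\bx_{i,k},\qquad
\bP_{i,k}=\bI-\sum_{p<k}\bu_{i,p}\bu_{i,p}^\tT,\qquad
r_{i,k}=\bu_{i,k}^\tT\bC_i\bu_{i,k}.
\end{equation}
Column $k$ is affected by the other columns only through the matrices $\bP_{i,k}$, which depend on the earlier columns alone and have norm at most $K$. We therefore drop the index $k$. With $\bA=\frac12(\bI_M+\bW)\otimes\bI_d$, the iteration for the stacked column is
\begin{equation}\label{eq:algo}
\bx^{(t+1)}=\bA\bx^{(t)}+\alpha\bs^{(t)},\qquad
\bs^{(t+1)}=\bA\bs^{(t)}+\bh^{(t+1)}-\bh^{(t)} .
\end{equation}
All nodes start from the $k$th column of a common matrix $\Xinit\in\R^{d\times K}$, and $\bs^{(0)}=\bh^{(0)}$. The output is $\bu_{i,k}^{(t)}$.

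Theorem~3 of~\cite{fastpca} claims linear convergence when $\bq_k^\tT\xb_k^{(0)}\neq0$ for all $k$ and $\alpha<\frac{\Delta}{(K+5)(K+6)}\big(\frac{1-\beta}{9\lambda_1}\big)^2$. Theorem~2 there is the case $K=1$. Since $81(K+5)>480$, these step sizes lie in the range
\begin{equation}\label{eq:alpha}
0<\alpha\le\frac{\Delta(1-\beta)^2}{480(K+6)\lambda_1^2},
\end{equation}
which we assume from now on. We say that \emph{column $k$ converges} if, for some $c_k\ne0$ and all nodes $i$,
\begin{equation}\label{eq:conv}
\|\bx_{i,k}^{(t)}-c_k\bq_k\|=\cO(\nu^t),\qquad \nu=1-\frac{\alpha\Delta}{6M}.
\end{equation}
The outputs then tend to $\pm\bq_k$ at the same rate.

\section{Convergence Analysis}\label{sec:analysis}
Replacing $\bC_i$ by $\bC_i/\lambda_1$ and $\alpha$ by $\alpha\lambda_1$ does not change the estimates, so we assume $\lambda_1=1$. Fix $k\le K$ and put
\[
\eta=\frac{\alpha}{M},\qquad \delta=\frac{\Delta}{5},\qquad
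\bP=\bI-\sum_{p<k}\bq_p\bq_p^\tT,\qquad
\bB=\bP\bC=\sum_{l\ge k}\lambda_l\bq_l\bq_l^\tT .
\]
We first record a fact about the power method and then reduce FAST-PCA to it.

\subsection{Auxiliary Result}
For $\bv\in\R^d$ let $a(\bv)=\bq_k^\tT\bv$ and $w(\bv)=\|\bv-a(\bv)\bq_k\|$. Let $\cK=\{\bv:|a(\bv)|>w(\bv)\}$ be the open cone of vectors within $45^\circ$ of $\pm\bq_k$. If $\bv^+=(\bI+\eta\bB)\bv+\eta\bff$, then
\begin{equation}\label{eq:power}
|a(\bv^+)-(1+\eta\lambda_k)a(\bv)|\le\eta\|\bff\|,\qquad
w(\bv^+)\le(1+\eta\lambda_{k+1})w(\bv)+\eta\|\bff\|.
\end{equation}
Set $\gamma_+=1+\eta(\lambda_k-2\delta)$ and $\gamma_-=1+\eta(\lambda_{k+1}+2\delta)$. Since $\gamma_+-\gamma_-\ge\eta\Delta/5$ and $\gamma_+<6/5$, we have $\gamma_-/\gamma_+<\nu$.

\begin{lemma}\label{lem:power}
Suppose $\bv^{(t+1)}=(\bI+\eta\bB)\bv^{(t)}+\eta\bff^{(t)}$ with $\|\bff^{(t)}\|\le\delta\|\bv^{(t)}\|$ for $t\ge t_0$. If $\bv^{(t)}\in\cK$, then $\bv^{(t+1)}\in\cK$ and $a(\bv^{(t+1)})/a(\bv^{(t)})\ge\gamma_+$. If no $\bv^{(t)}$, $t\ge t_0$, lies in $\cK$, then $\|\bv^{(t)}\|=\cO(\gamma_-^t)$.
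\end{lemma}
\begin{proof}
Let $m=\max\{|a(\bv^{(t)})|,w(\bv^{(t)})\}$, so that $\|\bv^{(t)}\|\le2m$. By~\eqref{eq:power}, $w(\bv^{(t+1)})\le\gamma_-m$. Inside $\cK$ we have $m=|a(\bv^{(t)})|$, and~\eqref{eq:power} gives $a(\bv^{(t+1)})/a(\bv^{(t)})\ge\gamma_+>\gamma_-$. Outside $\cK$ we have $m=w(\bv^{(t)})$, so $w$ grows by a factor of at most $\gamma_-$.
\end{proof}

\subsection{Analysis of FAST-PCA}
In terms of $\by=\bs-\bh$, which starts at $\bzero$ and keeps average zero, a step of~\eqref{eq:algo} is
\begin{equation}\label{eq:step}
\bx^+=\bA\bx+\alpha(\by+\bh),\qquad
\by^+=\bA\by+(\bA-\bI)\bh,\qquad
\bh_i=\bP_i\bC_i\bx_i-r_i\bx_i .
\end{equation}
A \emph{state} is a pair $\bz=(\bx,\by)$ with $\bar{\by}=\bzero$. We set $\bu_i=\bzero$ and $r_i=0$ when $\bx_i=\bzero$. For given matrices $\bP_i$, the map $\bz\mapsto\bz^+$ commutes with multiplication by any real scalar.

Let
\[
\sigma=\frac{1-\beta}{2}\le\frac12,\qquad
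\epsilon=\frac{3(K+6)\alpha}{\sigma^2}\le\frac{\Delta}{40}=\frac{\delta}{8}\le\frac1{40},
\]
where the bound on $\epsilon$ is~\eqref{eq:alpha}. With the consensus error $\be=\bx-\bone\otimes\xb$, define a seminorm and a norm on states by
\[
N(\bz)=\frac1\epsilon\max\Big\{\|\be\|,\ \frac{2\alpha}{\sigma}\|\by\|\Big\},\qquad
\|\bz\|_*=\max\{\|\xb\|,N(\bz)\}.
\]
We call $\bz$ \emph{coherent} if $N(\bz)\le\|\xb\|$. In the next two lemmas $\bz$ and $\bz'$ are coherent states, primes mark quantities that belong to $\bz'$, and $R=\|\bz-\bz'\|_*$.

\begin{lemma}\label{lem:rayleigh}
If $\bp_i,\bp_i'\in\R^d$ satisfy $\|\bp_i-\bp_i'\|\le cR$ and $\|\bp_i'\|\le c\|\xb'\|$ for all $i$, then $\sum_i\|r_i\bp_i-r_i'\bp_i'\|\le6cR$.
\end{lemma}
This lemma, proved in Appendix~\ref{app:rayleigh}, controls the only nonlinear term of~\eqref{eq:step}. It yields the following one-step estimate, proved in Appendix~\ref{app:step}.

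\begin{lemma}\label{lem:step}
Apply~\eqref{eq:step} to $\bz$ and $\bz'$ with the same matrices $\bP_i$, of norm at most $K$. Let $\pi=\sum_i\|\bP_i-\bP\|$ and $\rho=\sum_ir_i$, and define $\bff$ by
\begin{equation}\label{eq:f}
(1+\eta\rho)\,\xb^+=(\bI+\eta\bB)\xb+\eta\bff .
\end{equation}
Then the following inequalities hold:
\begin{enumerate}
\item[(a)] $N(\bz^+-\bz'^+)\le(1-\sigma/4)R$,
\item[(b)] $\|(\xb^+-\xb)-(\xb'^+-\xb')\|\le\sigma\epsilon R/5$,
\item[(c)] $\|\bff-\bff'\|\le(7.6\epsilon+2\pi)R$.
\end{enumerate}
\end{lemma}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Suppose $\alpha$ satisfies~\eqref{eq:alpha}. Let $k\le K$, and fix initial values for which columns $1,\ldots,k-1$ converge. Then column $k$ converges in the sense of~\eqref{eq:conv} if and only if its initial value lies outside a closed, scale-invariant set $\cZ_k\subset\R^d$ of Lebesgue measure zero. Consequently, all $K$ columns converge for almost every $\Xinit\in\R^{d\times K}$, and with probability one if the columns of $\Xinit$ are independent and uniform on the unit sphere.
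\end{theorem}

\begin{proof}
The earlier columns determine the matrices $\bP_i^{(t)}$, and their convergence gives $\pi^{(t)}=\cO(\nu^t)$. Choose $t_0$ such that $7.6\epsilon+2\pi^{(t)}\le\delta$ for $t\ge t_0$. For $k=1$ we take $t_0=0$. A \emph{run} is the sequence of states generated by~\eqref{eq:step} from $(\bone\otimes\xb^{(0)},\bzero)$, for some $\xb^{(0)}\in\R^d$. Scalar multiples of runs are runs.

\textbf{\textit{Step 1 -- Reduction to the power method.}}
If $\bz$, $\bz'$ and $\bz-\bz'$ are coherent, then $R=\|\xb-\xb'\|$, and Lemma~\ref{lem:step}(a),(b) give
\[
N(\bz^+-\bz'^+)\le(1-\sigma/4)R\le\|\xb^+-\xb'^+\|\le2R .
\]
So $\bz^+-\bz'^+$ is coherent. Every run starts with $N=0$. Induction on $t$, first with $\bz'=\bzero$ and then in general, shows that all runs and all differences of runs are coherent at all times, and that
\begin{equation}\label{eq:bilip}
2^{-t}\|\xb^{(0)}-\xb'^{(0)}\|\le\|\xb^{(t)}-\xb'^{(t)}\|\le2^t\|\xb^{(0)}-\xb'^{(0)}\|.
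\end{equation}
In particular, no $\bx_i^{(t)}$ vanishes in a nonzero run, so the algorithm is well defined.

For $t\ge t_0$, rescale the average of a run to
\[
\bv^{(t)}=\xb^{(t)}\prod_{j=t_0}^{t-1}(1+\eta\rho^{(j)}).
\]
Given two runs and a time $t\ge t_0$, multiply each run by its own product. The results are again runs, with unchanged $r_i$ and with averages $\bv^{(t)}$ and $\bv'^{(t)}$ at time $t$. Their difference is coherent, so $R=\|\bv^{(t)}-\bv'^{(t)}\|$. The left sides of~\eqref{eq:f} for these two states are $\bv^{(t+1)}$ and $\bv'^{(t+1)}$. By Lemma~\ref{lem:step}(c), the sequence $\bv^{(t)}-\bv'^{(t)}$ therefore satisfies the hypothesis of Lemma~\ref{lem:power}. Taking the second run to be zero, so does $\bv^{(t)}$.

\textbf{\textit{Step 2 -- Almost every run enters the cone.}}
Define
\[
\cZ_k=\{\xb^{(0)}:\ \xb^{(t)}\notin\cK\text{ for all }t\ge t_0\}.
\]
This set is scale invariant, it is closed by~\eqref{eq:bilip}, and no run that starts in it satisfies~\eqref{eq:conv}. For two runs that start in $\cZ_k$, Lemma~\ref{lem:power} shows that $\bv^{(t)}$ and $\bv'^{(t)}$ are $\cO(\gamma_-^t)$. Their difference then cannot lie in $\cK$ at time $t_0$, for it would grow at least like $\gamma_+^t$. Hence, by~\eqref{eq:bilip},
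\[
\|\xb^{(0)}-\xb'^{(0)}\|\le2^{t_0+1}\,w\big(\xb^{(t_0)}-\xb'^{(t_0)}\big).
\]
Thus a point of $\cZ_k$ is a Lipschitz function of the projection of $\xb^{(t_0)}$ onto $\bq_k^\perp$. As a Lipschitz image of a subset of a hyperplane, $\cZ_k$ has measure zero.

\textbf{\textit{Step 3 -- Linear convergence in the cone.}}
Consider first the \emph{limiting step}, namely~\eqref{eq:step} with all $\bP_i=\bP$. Let $\bh_i^*=\bP\bC_i\bq_k-(\bq_k^\tT\bC_i\bq_k)\bq_k$. These vectors sum to zero, so $\bz^*=(\bone\otimes\bq_k,-\bh^*)$ is a state. It is fixed by the limiting step and has $\bff^*=\bzero$. It is also coherent, because $\sum_i\|\bC_i\bq_k\|^2\le\lambda_k\le1$ gives $\|\bh^*\|\le2$, and $4\alpha/(\sigma\epsilon)<1$.

Let $\bz$ be coherent with $\xb\in\cK$ and $a(\xb)=1$. Put $R=\|\bz-\bz^*\|_*$, so that $w(\xb)\le R\le3$. Apply the limiting step and write $a^+=a(\xb^+)$. Comparing with $\bzero$ and with $\bz^*$ in Lemma~\ref{lem:step}(c) gives $\|\bff\|\le\delta\min\{\|\xb\|,R\}$. So Lemma~\ref{lem:power} and~\eqref{eq:power}, applied to~\eqref{eq:f}, give
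\[
\|\xb^+/a^+-\bq_k\|=w(\xb^+)/a^+\le(\gamma_-/\gamma_+)R .
\]
Lemma~\ref{lem:step}(b) gives $|a^+-1|\le\sigma R/200$, and then Lemma~\ref{lem:step}(a) gives
\begin{equation}\label{eq:Ncontr}
N(\bz^+/a^+-\bz^*)\le\frac{N(\bz^+-\bz^*)+|a^+-1|}{a^+}
\le\frac{1-\sigma/4+\sigma/200}{1-3\sigma/200}\,R\le\Big(1-\frac\sigma5\Big)R .
\end{equation}
Therefore $\|\bz^+/a^+-\bz^*\|_*\le\theta R$, where $\theta=\max\{\gamma_-/\gamma_+,\,1-\sigma/5\}<\nu$. Using $\bP_i^{(t)}$ in place of $\bP$ changes $\bh$, and hence $\bz^+$, by $\cO(\nu^t)$, uniformly in such $\bz$. It also changes $\bz^+/a^+$ by $\cO(\nu^t)$, since for either step $\bz^+$ is bounded and $a^+\ge1/2$, by Lemma~\ref{lem:step}(a),(b) with $\bz'=\bzero$.

Now take a run that starts outside $\cZ_k$. By Lemma~\ref{lem:power}, $\xb^{(t)}\in\cK$ for all large $t$. For these $t$, put $a_t=a(\xb^{(t)})\ne0$ and $R_t=\|\bz^{(t)}/a_t-\bz^*\|_*$. The preceding paragraph, applied to $\bz^{(t)}/a_t$, yields
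\[
R_{t+1}\le\theta R_t+\cO(\nu^t),\qquad |a_{t+1}/a_t-1|\le R_t+\cO(\nu^t).
\]
The first inequality gives $R_t=\cO(\nu^t)$. The second then gives $a_t=c_k+\cO(\nu^t)$ with $c_k\ne0$. Hence $\bz^{(t)}=c_k\bz^*+\cO(\nu^t)$, which implies~\eqref{eq:conv}.

Finally, the iterates are continuous functions of the nonzero initial columns, so convergence of a column is a Borel condition on $\Xinit$. A scale-invariant null set meets the unit sphere in a set of surface measure zero. The last assertion of the theorem follows by induction on $k$ and Fubini's theorem.
\end{proof}

\section{The Role of the Initialization}\label{sec:init}
\subsection{Counterexamples}
The theorems of~\cite{fastpca} would require every admissible initial column in $\cZ_k$ to be orthogonal to $\bq_k$. This fails for two separate reasons: the earlier columns deflate the wrong directions until they have converged, and the nodes hold different data.

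\begin{proposition}\label{prop:counter}
In each of the following cases there is an $\Xinit$ with orthonormal columns such that $\bq_k^\tT\xb_k^{(0)}\ne0$ for all $k\le K$, but no node's output for column $K$ tends to $\pm\bq_K$.
\begin{enumerate}
\item $K=2$, $d=3$ and $\bC_i=\frac1M\mathrm{diag}(1,\frac12,0)$, with any network and any $\alpha$ satisfying~\eqref{eq:alpha}.
\item $K=1$, $d=M=2$, $\bW=\frac12\bone\bone^\tT$, $\bC_1=\frac13\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ and $\bC_2=\frac13\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, with any sufficiently small $\alpha$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:counter}. It follows that the printed statements cannot be repaired by shrinking the constant in the step size bound.

\subsection{An Explicit Sufficient Condition}
If the step size may depend on the initialization, the familiar starting condition of orthogonal iteration~\cite{golub} suffices.

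\begin{proposition}\label{prop:small}
Suppose all leading principal minors of $[\bq_1,\ldots,\bq_K]^\tT\Xinit$ are nonzero. Then there is $\alpha_0>0$, depending on the data, the network and $\Xinit$, such that all $K$ columns converge whenever $0<\alpha<\alpha_0$.
\end{proposition}
The proof is in Appendix~\ref{app:small}. For $K=1$ the hypothesis is exactly that of~\cite{fastpca}. For every $K$ it holds for almost every orthonormal $\Xinit$, since it holds almost surely for a Gaussian matrix and is preserved by Gram--Schmidt orthogonalization.

\section{Conclusion}\label{sec:conc}
We proved that FAST-PCA converges exactly and linearly from almost every initialization, on a range of step sizes that contains the original one, and we showed that the original condition on the initialization is insufficient. The proof treats the difference of two runs as a perturbed power iteration. It remains open whether, for $K\ge2$ and every fixed step size in~\eqref{eq:alpha}, the failing initializations also have measure zero within the orthonormal matrices.

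\appendices

\section{Proof of Lemma~\ref{lem:rayleigh}}\label{app:rayleigh}
Define a seminorm on stacks by $|\bx|_C^2=\sum_i\bx_i^\tT\bC_i\bx_i$. Since $\bC_i\preceq\bC\preceq\bI$, we have $|\bone\otimes\bv|_C\le\|\bv\|$ and $|\be|_C\le\|\be\|$. So every state satisfies
\begin{equation}\label{eq:basic}
\max\big\{|\bx|_C,\ \max_i\|\bx_i\|\big\}\le\|\xb\|+\|\be\|\le(1+\epsilon)\|\bz\|_* .
\end{equation}
A coherent state also has $\|\bx_i\|\ge(1-\epsilon)\|\xb\|$. Hence $\sum_ir_i=|\bu|_C^2\le\kappa^2$, where $\kappa=\frac{1+\epsilon}{1-\epsilon}\le\frac{41}{39}$. The identity
\[
\|\bx_i'\|(\bu_i-\bu_i')=(\bx_i-\bx_i')+(\|\bx_i'\|-\|\bx_i\|)\bu_i
\]
and~\eqref{eq:basic} for $\bz-\bz'$ give $\|\xb'\|\,|\bu-\bu'|_C\le\kappa(1+\kappa)R$. As $r_i-r_i'=(\bu_i+\bu_i')^\tT\bC_i(\bu_i-\bu_i')$, the Cauchy--Schwarz inequality gives $\sum_i|r_i-r_i'|\le2\kappa|\bu-\bu'|_C$. Thus
\[
\sum_i\|r_i\bp_i-r_i'\bp_i'\|\le cR\sum_ir_i+c\|\xb'\|\sum_i|r_i-r_i'|\le\kappa^2(3+2\kappa)cR\le6cR .
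\]
\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
By $\bC_i^2\preceq\bC_i$, \eqref{eq:basic} and Lemma~\ref{lem:rayleigh} with $\bp_i=\bx_i$,
\[
\|\bh-\bh'\|\le K|\bx-\bx'|_C+6(1+\epsilon)R\le(K+6)(1+\epsilon)R .
\]
Since $(K+6)\alpha=\sigma^2\epsilon/3$, this gives $\alpha\|\bh-\bh'\|\le\frac38\sigma^2\epsilon R\le\frac15\sigma\epsilon R$. Part (b) follows, because $\xb^+-\xb=\alpha\bar{\bh}$.

The matrix $\bA$ has norm at most $1-\sigma$ on stacks of average zero, and $\|\bA-\bI\|\le1$. So~\eqref{eq:step} gives
\[
\|\be^+-\be'^+\|\le\Big(1-\sigma+\frac\sigma2+\frac\sigma5\Big)\epsilon R,\qquad
\frac{2\alpha}{\sigma}\|\by^+-\by'^+\|\le\Big(1-\sigma+\frac{3\sigma}4\Big)\epsilon R,
\]
which proves (a).

For (c), substituting $\xb^+=\xb+\eta\sum_i\bh_i$ in~\eqref{eq:f} gives
\[
\bff=\bP\sum_i\bC_i\be_i+\sum_i(\bP_i-\bP)\bC_i\bx_i+\sum_ir_i\bp_i,\qquad \bp_i=(\xb^+-\xb)-\be_i .
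\]
For a unit vector $\bv$ we have $\sum_i\bv^\tT\bC_i(\be_i-\be_i')\le|\bone\otimes\bv|_C|\be-\be'|_C\le\epsilon R$, so the first term contributes at most $\epsilon R$ to $\|\bff-\bff'\|$. The second contributes at most $2\pi R$, by~\eqref{eq:basic}. By (b), applied to the pairs $(\bz,\bz')$ and $(\bz',\bzero)$, the vectors $\bp_i,\bp_i'$ satisfy the hypothesis of Lemma~\ref{lem:rayleigh} with $c=1.1\epsilon$. So the third term contributes at most $6.6\epsilon R$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
By Lemma~\ref{lem:power}, a run that is in one half of the open cone $\cK$ at a time $t\ge t_0$ stays in that half. By~\eqref{eq:bilip}, the sign of $c_k$ is therefore locally constant on $\R^d\setminus\cZ_k$. Coherence shows that no node's output tends to $\pm\bq_k$ in a nonzero run from $\cZ_k$.

\textit{Case 1.} All nodes hold the same estimates at all times. Start the first column at $(1,1,1)/\sqrt3$. Each step multiplies its $l$th coordinate by $1+\eta(\lambda_l-\rho)$, where $\rho\in[0,1]$. So its coordinates stay positive, it enters its cone, and it converges. Let $\bu$ be its direction, and let $\bv$ be the second column, with Rayleigh quotient $r\in[0,1]$. In coordinates,
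\[
\begin{bmatrix}v_1^+\\-v_2^+\end{bmatrix}=
\begin{bmatrix}1+\eta(1-u_1^2-r)&\frac12\eta u_1u_2\\ \eta u_1u_2&1+\eta(\frac12-\frac12u_2^2-r)\end{bmatrix}
\begin{bmatrix}v_1\\-v_2\end{bmatrix},
\]
and all four entries of the matrix are positive. Start $\bv$ at the unit vector in the direction $(1-\xi,\xi,-1)$, with $0<\xi\le1$. It is orthogonal to the first column and has $\bq_2^\tT\bv>0$. For $\xi=1$ we have $v_1\le0\le v_2$ at all times. For small $\xi$ we have $v_2<0<v_1$ after one step, and hence ever after. If none of these starting vectors were in $\cZ_2$, the sign of $c_2$ would be locally constant on $(0,1]$, positive at $1$ and negative near $0$. This is impossible.

\textit{Case 2.} Here $\bC=\mathrm{diag}(1,\frac23)$ and $\sigma=\frac12$. Opposite starting vectors give opposite signs of $c_1$, so $\cZ_1$ meets the unit circle. It suffices to show that $\bq_2\notin\cZ_1$. Suppose otherwise, and consider the run from $\bq_2$. Write $\xb^{(t)}=(a_t,b_t)$ and $\tau_t=|a_t/b_t|\le1$.

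Let $\bh^\circ=\frac13(\bq_1,-\bq_1)$ be the pseudo-gradient at $\bone\otimes\bq_2$. Then $\bz^\circ=(\bone\otimes\bq_2,-\bh^\circ)$ is a coherent fixed point with $\bff^\circ=\bzero$. Put $n_t=N(\bz^{(t)}/b_t-\bz^\circ)$ and $R_t=\max\{\tau_t,n_t\}\le3$. The computation~\eqref{eq:Ncontr}, with $\bz^\circ$ in place of $\bz^*$, gives $n_{t+1}\le0.9R_t$. If $R_t=\tau_t>0$ at some time, then Lemma~\ref{lem:step}(c) and~\eqref{eq:power} give $\tau_{t+1}\ge(\gamma_+/\gamma_-)\tau_t>n_{t+1}$. This repeats forever, contradicting $\tau_t\le1$. Hence $R_t=n_t$ for all $t$, and since $R_0\le1$,
\begin{equation}\label{eq:toosmall}
\tau_t\le0.9^t .
\end{equation}

Now let $\alpha\to0$, restrict to $t\le t_\alpha=\lceil\ln^2\alpha\rceil$, and let $\tilde\cO$ hide absolute constants and powers of $t_\alpha$. Coherence and Lemma~\ref{lem:step}(b) give $\bx_i^{(t)}=\bq_2+\tilde\cO(\alpha)$. So $r_i^{(t)}=\frac13+\tilde\cO(\alpha)$ and $\bh^{(t)}=\bh^\circ+\tilde\cO(\alpha)$. As $\bA$ halves stacks of average zero, \eqref{eq:step} gives
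\[
\by^{(t)}=(2^{-t}-1)\bh^\circ+\tilde\cO(\alpha),\qquad
\be^{(t)}=\alpha t2^{1-t}\bh^\circ+\tilde\cO(\alpha^2).
\]
The first coordinate of $\xb^+=\xb+\eta(\bC-\rho\bI)\xb+\eta\sum_i(\bC_i-r_i\bI)\be_i$ now reads
\[
a_{t+1}=(1+\tilde\cO(\alpha))a_t+\tfrac19\alpha^2t2^{-t}+\tilde\cO(\alpha^3).
\]
Since $a_0=0$ and $\sum_tt2^{-t}=2$, we get $\tau_{t_\alpha}=\frac29\alpha^2+\tilde\cO(\alpha^3)$. For small $\alpha$ this contradicts~\eqref{eq:toosmall}. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
In this appendix constants do not depend on $\alpha$. Call a quantity \emph{eventually small} if, for every $\zeta>0$, there is $\tau$ such that it is at most $\zeta$ whenever $\alpha\le1/\tau$ and $\eta t\ge\tau$. Let $\omega_k^{(t)}$ be the tangent of the angle between $\xb_k^{(t)}$ and the line through $\bq_k$. We show by induction on $k$ that $\omega_k^{(t)}$ is eventually small. For small $\alpha$, each column then lies in its cone at all large times, and Theorem~\ref{thm:main} applies to the columns in turn.

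Let $\bv_p^{(t)}=\xb_p^{(t)}\prod_{j<t}(1+\eta\rho_p^{(j)})$. The proof of coherence in Step~1 did not use the convergence of earlier columns. So, by Lemma~\ref{lem:step}(c), $\bv_p^{(t)}$ is a perturbed power iteration with $\|\bff_p^{(t)}\|\le\delta_p^{(t)}\|\bv_p^{(t)}\|$, where $\delta_p^{(t)}=7.6\epsilon+2\pi_p^{(t)}$. Since $\epsilon=\cO(\alpha)$, coherence and the induction hypothesis make $\delta_p^{(t)}$ eventually small for $p\le k$. Fix $\tau_0$ such that these numbers are at most $\delta/K$ whenever $\alpha\le1/\tau_0$ and $\eta t\ge\tau_0$.

Each step changes $\|\bv_p\|$ by a factor $1+\cO(\alpha)$. On any bounded range of $\eta t$, the columns of $\bV=[\bv_1,\ldots,\bv_k]$ thus have norms bounded above and below. On such a range, \eqref{eq:h} and coherence give
\[
\bV^+=(\bI+\eta\bC)\bV(\bI-\eta\bU)+\cO(\alpha^2),
\]
where $\bU$ is strictly upper triangular, with bounded entries $\bv_p^\tT\bC\bv_l/\|\bv_p\|^2$ for $p<l$. So $\bD=[\bq_1,\ldots,\bq_k]^\tT\bV$ satisfies $\det\bD^+=(1+\eta\Lambda)\det\bD+\cO(\alpha^2)$, where $\Lambda=\lambda_1+\cdots+\lambda_k$. For fixed $\tau>\tau_0$ and $t=\lceil\tau/\eta\rceil$, it follows that
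\[
\det\bD^{(t)}\to e^{\Lambda\tau}\det\bD^{(0)}\ne0\qquad\text{as }\alpha\to0 .
\]

Suppose $\bv_k$ stays outside $\cK$ from time $\lceil\tau_0/\eta\rceil$ to time $t$. In each of these steps $w(\bv_k)$ grows by a factor of at most $1+\eta(\lambda_{k+1}+2\delta/K)$, and $\|\bv_p\|$, $p<k$, by a factor of at most $1+\eta(\lambda_p+\delta/K)$. Hadamard's inequality $|\det\bD|\le\prod_p\|\bv_p\|$ then gives $|\det\bD^{(t)}|\le c\,e^{(\Lambda-\Delta+2\delta)\tau}$, with $c$ independent of $\alpha$ and $\tau$. As $2\delta<\Delta$, this is impossible for a large fixed $\tau$ and all small $\alpha$.

So $\bv_k$ enters $\cK$ during this interval, and it stays there by Lemma~\ref{lem:power}. From then on~\eqref{eq:power} gives
\[
\omega_k^{(t+1)}\le(1-\eta\Delta/6)\,\omega_k^{(t)}+2\eta\delta_k^{(t)},\qquad \omega_k^{(t)}<1 .
\]
Since $\delta_k^{(t)}$ is eventually small, so is $\omega_k^{(t)}$. \qed

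\end{document}
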